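# A threshold in the oracle cost of approximating a blackbox hypervolume of bounded surface area, or why potatoes should be peeled to the end

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a compact simply connected subset of $[0,1]^n$ of bounded surface area, given by a membership oracle. Assume that neither the set nor its complement has tentacles thinner than $\varepsilon$, in the sense of Rouquier, Alvarez, Reuillon and Wuillemin. For a fixed dimension and area bound and small $\varepsilon$, we determine the order of the best expected error achievable with $N$ randomized adaptive calls. We do this for the set, in symmetric difference, and for its volume, for all $N$ outside a constant-factor window around $\varepsilon^{1-n}$. For $n\ge3$, no algorithm beats a jittered grid by more than a constant factor below this window, and both errors drop by a power of $\varepsilon$ across it. In the plane, the optimal errors below the window are $(\log N)/N$ and $1/N$, and they are reached without any hypothesis on tentacles.

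**Key words.** blackbox, oracle, kd-tree, quadtree, lower bound, active learning, numerical integration

## 1. Introduction

### 1.1. Motivation

Some sets, such as viability kernels, are known only through a costly program that tests membership. Rouquier, Alvarez, Reuillon and Wuillemin [14] approximate such a set with a kd-tree that follows its boundary at resolution $\varepsilon$, assuming that there are no tentacles thinner than $\varepsilon$. In fixed dimension and for a boundary of bounded area, their bounds give $O(\varepsilon^{1-n}\log(1/\varepsilon))$ calls, against $\varepsilon^{-n}$ for a grid. The error is $O(\varepsilon)$, both for the set and for its volume.

Here $\varepsilon$ plays two roles: it is a property of the set, and it is the precision of the answer. A user whose set has very thin tentacles may accept a moderate misclassified volume. That user would like to gain one dimension at a coarser precision, that is, to get an error $N^{-1/(n-1)}$ from $N\ll\varepsilon^{1-n}$ calls. We show that this is impossible for $n\ge3$, and possible for $n=2$ at the price of exactly one logarithm.

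Related questions have been studied in active learning. Castro, Willett and Nowak [5] approach the rate $N^{-1/(n-1)}$ with noisy answers, for cusp-free boundaries that satisfy a box-counting bound at every scale. For $n\ge3$, our hypotheses do not give such a bound at scales coarser than $\varepsilon$. Dasarathy, Nowak and Zhu [7] recover a cut in a graph exactly, at a cost governed by its size. They point out that their analysis does not quantify the cost of a prescribed nonzero error.

For volumes, the rate $N^{-(n+1)/(2n)}$ of stratified sampling is classical [8, 11], and adaptive stratification for discontinuous integrands is studied in [12]. Tight bounds for convex bodies in fixed dimension appear in [6]. To our knowledge, no earlier result describes how the optimal error depends jointly on the budget and on the thickness of the tentacles.

### 1.2. Hiding volume at the end of tentacles

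The table gives the optimal errors up to constant factors. The precise statement is Theorem 2.1.

| | $N\le c_0\varepsilon^{1-n}$ | $N\ge C_0\varepsilon^{1-n}$ |
|---|---|---|
| set, $n\ge3$ | $N^{-1/n}$ | $(\varepsilon/N)^{1/n}$ |
| volume, $n\ge3$ | $N^{-(n+1)/(2n)}$ | $(\varepsilon/N)^{(n+1)/(2n)}$ |
| set, $n=2$ | $\log(2+N)/N$ | $\log(2+\varepsilon N)/N$ |
| volume, $n=2$ | $1/N$ | $\sqrt\varepsilon/N$ |

For instance, if $n=3$, multiplying the budget by a constant takes the error on the set from $\varepsilon^{2/3}$ to $\varepsilon$, and the error on the volume from $\varepsilon^{4/3}$ to $\varepsilon^2$.

The main contributions are the lower bounds and the planar approximation algorithm. The lower bounds follow Bakhvalov's method of independent bumps [3], also used in [6]. The difficulty is that every bump must be attached to the set by a tentacle, which consumes area and can lead the algorithm to the bump. The upper bounds for $n\ge3$ combine two classical tools, boundary tracking [2] and stratified sampling.

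## 2. Definitions and notations

### 2.1. Problem description

Fix $n\ge2$ and $A>0$. Balls are open, $\mu$ is the Lebesgue measure, and $\mathcal H$ is the $(n-1)$-dimensional Hausdorff measure. Put
$$r=\varepsilon\sqrt n,\qquad R=\varepsilon n,\qquad \Theta(X)=\{p: B(p,r)\subseteq X\}.$$
Let $\mathcal V_\varepsilon$ be the class of compact simply connected sets $V\subseteq[0,1]^n$ with $\mathcal H(\partial V)\le A$ that satisfy the hypotheses of [14], where $V^c=\mathbb R^n\setminus V$:

- **H1.** The algorithm is given a point $M\in V$.
- **H2.** Both $\Theta(V)$ and $\Theta(V^c)$ are path connected.
- **H3.** For $X=V$ and for $X=V^c$, every $x\in X$ satisfies $d(x,\Theta(X))\le R$.

An algorithm knows $n,A,\varepsilon$. It may be randomized and adaptive, and it makes at most $N$ calls to the indicator function $f$ of $V$. It returns a measurable set $W$ or a number $\hat v$. The optimal errors are
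$$e_{\rm set}=\inf\,\sup\,\mathbb E\,\mu(V\triangle W),\qquad e_{\rm vol}=\inf\,\sup\,\mathbb E\,|\hat v-\mu(V)|.$$
The infima are over algorithms, and the suprema are over $V\in\mathcal V_\varepsilon$ and $M\in V$.

### 2.2. Notations and standard facts

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $n$ and $A$. A cube $Q$ has side $s(Q)$ and interior $Q^\circ$. We use four classical facts.

- **F1** (unicoherence [9]). Two closed connected sets that cover $\mathbb R^n$ have a connected intersection.
- **F2** (see [1]). A compact connected set of finite length $L$ is the image of a path of length at most $2L$.
- **F3** (Carathéodory [13, Theorem 2.1]). A conformal map from the disk onto a bounded domain whose boundary is the image of a path extends continuously to the closed disk.
- **F4** (Alexander duality). A compact contractible polyhedron in $\mathbb R^n$ has a connected complement.

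### 2.3. Main result and sketch of the method

**Theorem 2.1.** *There are constants $c_0,C_0,\varepsilon_0>0$, depending only on $n$ and $A$, with the following property. Let $\varepsilon\le\varepsilon_0$. Put $\eta=1$ if $1\le N\le c_0\varepsilon^{1-n}$, and $\eta=\varepsilon$ if $N\ge C_0\varepsilon^{1-n}$. In both cases:*

1. *if $n\ge3$, then $e_{\rm set}\asymp(\eta/N)^{1/n}$ and $e_{\rm vol}\asymp(\eta/N)^{(n+1)/(2n)}$;*
2. *if $n=2$, then $e_{\rm set}\asymp\log(2+\eta N)/N$ and $e_{\rm vol}\asymp\sqrt\eta/N$.*

The upper bounds for $\eta=1$ do not use H1–H3. Taking $\varepsilon$ small in the lower bounds therefore gives the following.

**Corollary 2.2.** *Over all compact simply connected $V\subseteq[0,1]^2$ with boundary length at most $A$, the optimal errors with $N\ge2$ calls are of order $(\log N)/N$ for the set and $1/N$ for its area.*

The number $\eta$ is the width of the region where the boundary can still hide. With $C_0\varepsilon^{1-n}$ calls, one confines it to a shell of width $\varepsilon$. With $c_0\varepsilon^{1-n}$ calls, most tentacles go unnoticed and may lead anywhere. Section 3 proves the upper bounds. Section 4 builds admissible sets with tentacles of length about $\eta$, and Section 5 uses them to prove the lower bounds.

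## 3. Algorithms

### 3.1. Enclose the boundary

**Lemma 3.1.** *Let $\varepsilon\le1$ and $V\in\mathcal V_\varepsilon$. With $O(\varepsilon^{1-n})$ calls, one can find $O(\varepsilon^{1-n})$ closed cubes of the grid $\varepsilon\mathbb Z^n$ that cover $\partial V$, and determine $f$ outside their union.*

*Proof.* The closed $R$-neighborhoods of $\Theta(V)$ and $\Theta(V^c)$ are connected by H2 and cover $\mathbb R^n$ by H3. Their intersection $Z$ contains $\partial V$ and is connected by F1.

Call a grid cube *mixed* if $f$ takes both values on the grid points within distance $2R$ of it. This is decided with $O(1)$ calls. Every ball of radius $r$ contains a grid point, so every cube meeting $Z$ is mixed.

We count the mixed cubes. Each is within $2R$ of some $x\in\partial V$. Choose $p\in\Theta(V)$ and $p'\in\Theta(V^c)$ within $R$ of $x$. Every segment $[p+y,p'+y]$ with $y\perp p-p'$ and $|y|<r$ meets $\partial V$. Projecting along $p-p'$ gives $\mathcal H(\partial V\cap B(x,2R))\gtrsim\varepsilon^{n-1}$. A point is within $4R$ of only $O(1)$ grid cubes, so there are $O(\varepsilon^{1-n})$ mixed cubes.

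Walk from $M$ along an axis, in steps of $\varepsilon$, until $f=0$. This takes $O(1/\varepsilon)$ calls, and the last step meets $\partial V$. Start a graph search from the cubes meeting that step, passing from each mixed cube to all cubes that touch it. Since $Z$ is connected, the search finds every cube meeting $Z$. Return the mixed cubes found.

Outside their union, $f$ is constant on each component. Each component contains the center of a cube sharing a facet with a returned cube, so it suffices to call $f$ at these centers. ∎

If $\eta=\varepsilon$, we apply this lemma first and call its cubes the *roots*. If $\eta=1$, the only root is $[0,1]^n$. In both cases there are $O(\eta^{1-n})$ roots of side $\eta$, and $f$ is known outside them.

We may assume that $N/2$ calls remain and that $N\eta^{n-1}$ exceeds any given constant. For $\eta=\varepsilon$, take $C_0$ large. For $\eta=1$, the upper bounds are trivial when $N$ is bounded.

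### 3.2. Label zones at random

For a cube $Q$, let $p_Q=\mu(V\cap Q)/\mu(Q)$, and define its *impurity*
$$I(Q)=\mu(Q)\,p_Q(1-p_Q).$$
If $Q$ receives the label of a uniform random point of $Q$, the expected misclassified volume is $2I(Q)$. A *test* of $Q$ with $m\ge2$ points calls $f$ at $m$ independent uniform points of $Q$. It is *positive* if both labels appear, and *negative* otherwise.

**Lemma 3.2.**

1. *Subdividing a cube does not increase the total impurity.*
2. *$I(Q)\le\frac n2\,s(Q)\,\mathcal H(\partial V\cap Q^\circ)$.*
3. *If a test with $m$ points is positive with probability $\pi$, then $p_Q(1-p_Q)(1-\pi)\le2\pi/m$.*

*Proof.* Write $p=p_Q$. The first item is the concavity of $p(1-p)$.

For the second, take two independent uniform points of $Q$. Their labels differ with probability $2p(1-p)$. Pass from one to the other by changing one coordinate at a time. A step can change the label only if its line meets $\partial V\cap Q^\circ$. By projection, this has probability at most $\mathcal H(\partial V\cap Q^\circ)/s(Q)^{n-1}$.

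For the third, assume $p\le1/2$ by symmetry, and combine $1-\pi\le2(1-p)^m$ with $\pi\ge mp(1-p)^{m-1}$. ∎

For $n\ge3$, divide the roots into at most $N/2$ equal cubes of side $h\lesssim(\eta/N)^{1/n}$, and label each with one random point. This defines $W$. Its volume is an unbiased estimate of $\mu(V)$, and
$$\mathbb E\,\mu(V\triangle W)=2\sum_Q I(Q)\le nAh,\qquad \operatorname{Var}\mu(W)=h^n\sum_Q I(Q)\le\tfrac n2Ah^{n+1}.$$
This proves the upper bounds for $n\ge3$. When $\eta=1$, the algorithm is a non-adaptive jittered grid.

### 3.3. Approximate a planar set

In the rest of Section 3, $n=2$.

**Lemma 3.3.** *The boundary $\partial V$ is the image of a path of length at most $2A$. In particular, for $s\le1$, only $O(1/s)$ squares of a grid of step $s$ lie within distance $3s$ of $\partial V$.*

*Proof.* Suppose that $V^c$ has a bounded component $U$. Since $V$ is connected, $U$ is simply connected, so $\partial U\subseteq\partial V$ is connected and has finite length. By F2 and F3, a conformal map $\phi$ from the disk onto $U$ extends to the circle. This gives a loop in $V$ that winds once around $\phi(0)\notin V$, contradicting simple connectivity. Hence $V^c$ is connected. By F1, so is $\partial V=V\cap\overline{V^c}$, and F2 applies. ∎

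Fix $\delta=\eta2^{-J}$, where $J\ge0$ is an integer. A *square* is a root or a dyadic descendant of a root, of side at least $\delta$, taken half-open. For a family $\mathcal P$ of squares of side at least $2\delta$, define
$$\sigma_{\mathcal P}(x)=\min\Big\{\eta,\ \min_{P\in\mathcal P}\big(s(P)/2+d(x,P)\big)\Big\}.$$
This function is 1-Lipschitz and at least $\delta$.

Let $T(\mathcal P)$ be the forest obtained from the roots by dividing a node $Q$ in four whenever $\inf_Q\sigma_{\mathcal P}<s(Q)$. It grows with $\mathcal P$, and it is graded, like the quadtrees used in mesh generation [4]. The algorithm is:

1. Start with $\mathcal P=\emptyset$.
2. While $T(\mathcal P)$ has an untested node $Q$, internal or not, with $s(Q)\ge2\delta$, test it with $s(Q)/\delta$ points. If the test is positive, add $Q$ to $\mathcal P$.
3. Label each leaf with a fresh random point.

**Proposition 3.4.** *This algorithm makes $O((J+1)/\delta)$ calls, and $\mathbb E\,\mu(V\triangle W)=O(\delta)$.*

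*Proof.* If $Q$ is divided, some $P\in\mathcal P$ satisfies $s(P)/2+d(Q,P)<s(Q)$. Since $P$ meets $\partial V$, we get $d(Q,\partial V)\le3s(Q)$. By Lemma 3.3 there are $O(1/s)$ nodes of side $s$, so each level costs $O(1/\delta)$ calls.

Summing the error level by level would lose a factor $J$. We avoid this by replaying some of the tests in their order along the boundary.

Draw the tests of all squares in advance, and let $\mathcal P^*$ be the final family of the algorithm. In each square with $I(Q)>0$, fix a point of $\partial V$, independently of the tests. By Lemma 3.3, these points can be ordered as $x_1,x_2,\dots$ with $\sum_i|x_{i+1}-x_i|\le2A$.

The *replay* starts with $\mathcal P=\emptyset$ and visits the points in order. At $x_i$, while the leaf of $T(\mathcal P)$ containing $x_i$ has side at least $2\delta$ and its test has not been read, the replay reads that test. If the test is positive, it adds the leaf to $\mathcal P$, which divides it. By induction, $\mathcal P\subseteq\mathcal P^*$ at all times.

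Follow the value of $\sigma_{\mathcal P}$ at the current point. It starts at $\eta\le1$, stays positive, and increases by at most $2A$ in total when the point moves. A positive test of the current leaf $Q$ takes it from at least $s(Q)$ to at most $s(Q)/2$. Therefore
$$\sum_{Q\text{ read, positive}}s(Q)\le2(1+2A).\tag{3.1}$$

We charge negative tests to positive ones, in the spirit of [10]. Whether the test of $Q$ is read depends only on the other tests. If $\pi_Q$ is the probability that it is positive, Lemma 3.2 gives $(1-\pi_Q)I(Q)\le2\delta\,\pi_Qs(Q)$. Multiply by the probability that it is read, sum over $Q$, and use (3.1):
$$\mathbb E\sum_{Q\text{ read, negative}}I(Q)\le4\delta(1+2A).\tag{3.2}$$

When the replay leaves $x_i$, this point lies in a leaf $Q_i$ that either has side $\delta$ or was read and found negative. The square $Q_i$ is a node of $T(\mathcal P^*)$. Every leaf of $T(\mathcal P^*)$ with positive impurity contains some $x_i$, and is thus contained in $Q_i$.

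By Lemma 3.2, the total impurity of the final leaves is at most that of the distinct squares $Q_i$. Those of side $\delta$ contribute at most $A\delta$, and (3.2) bounds the others. ∎

Take the largest $J$ for which the bound on the number of calls is at most $N/2$. Then $\delta\lesssim\log(2+\eta N)/N$, as required.

### 3.4. Measure a planar set

Fix $J\ge0$, and put $m_j=2\lceil2^{5(J-j)/4}\rceil$ for $0\le j\le J$. Starting from the roots, test each node of depth $j<J$ with $m_j$ points, and divide it in four if the test is positive. Then estimate $p_Q$ in each leaf of depth $j$ with $m_j$ fresh points.

There are $O(2^j/\eta)$ nodes of depth $j$, so the cost is $O(2^{5J/4}/\eta)$. We can therefore afford $2^{5J/4}\asymp\eta N$.

Given the forest, the resulting estimate $\hat v$ is unbiased. A leaf of depth $j$ contributes $s(Q)^4p_Q(1-p_Q)/m_j$ to its variance. For every square of depth $j$,
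$$\Pr(Q\text{ is a leaf})\,p_Q(1-p_Q)\le2/m_j.$$
This follows from Lemma 3.2 if $j<J$, and is trivial if $j=J$. Only the $O(2^j/\eta)$ squares meeting $\partial V$ contribute, so
$$\mathbb E(\hat v-\mu(V))^2\lesssim\sum_{j=0}^J\frac{2^j}{\eta}\cdot\frac{\eta^42^{-4j}}{2^{5(J-j)/2}}\lesssim\eta^32^{-5J/2}\asymp\frac{\eta}{N^2}.$$
All the upper bounds are now proved.

## 4. Construction of hard sets

### 4.1. Gardens satisfy the regularity hypotheses

Write $x=(x_1,x')$ and call $x_1$ the height. For a small constant $\lambda\le1/4$, the *ground* is
$$G=[-\lambda,0]\times[-\lambda,2\lambda]^{n-1}.$$
Let $\ell\le\lambda$, and let $\lambda/w$ be an integer. A *garden* of height $\ell$ and step $w$ is a set $V=G\cup F$, with $F\subseteq[0,\ell]\times[0,\lambda]^{n-1}$, obtained by adding finitely many boxes to $G$ one at a time. Each box must be a union of closed cubes of the grid $w\mathbb Z^n$, and must meet the set already built in a convex set of dimension at least $n-1$.

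A fixed translation puts all gardens in the unit cube. The given point $M$ is always the center of $G$.

**Lemma 4.1.** *Let $\lambda\ge3r$. A garden is simply connected. It satisfies H2 and H3 if either (a) $w\ge3r$, or (b) $\ell\le\varepsilon/2$.*

*Proof.* A box deformation retracts onto any nonempty closed convex subset. So $V$ is contractible, and $V^c$ is connected by F4.

*(a)* The grid cubes of $V$ are connected through facets, by construction. So are the other grid cubes, because $V^c$ is open and connected.

Let $X$ be $V$ or $V^c$. Move a point $p\in\Theta(X)$ straight to the center of a grid cube containing it. For every coordinate $i$ and every grid interval $E$, the quantity $\min(d(p_i,E),w/2)$ does not decrease. Hence neither does $\min(d(p,Q'),w/2)$ for any grid cube $Q'$, and $p$ stays in $\Theta(X)$. The segment between the centers of two cubes of $X$ sharing a facet also lies in $\Theta(X)$. This proves H2.

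For each cube of $X$, the concentric cube of side $w-2r$ lies in $\Theta(X)$. It is within $r\sqrt n=R$ of every point of the larger cube, which proves H3.

*(b)* Here $\ell<r$ and $\ell+r\le R$. Let $G^+=[-\lambda,\ell]\times[-\lambda,2\lambda]^{n-1}\supseteq V$.

The box $\Theta(G)\subseteq\Theta(V)$ is within $R$ of every point of $G$, and within $\ell+r$ of every point of $F$. If $p\in\Theta(V)\setminus\Theta(G)$, then $p\in\Theta(G^+)$ and $-r<p_1<0$. Lower $p$ to height $-r$. The part of $B(p,r)$ above height $0$ shrinks, and the rest stays in $G$. So $p$ reaches $\Theta(G)$ within $\Theta(V)$. This proves H2 and H3 for $V$.

The set $\Theta_0=\{p:d(p,G^+)\ge r\}\subseteq\Theta(V^c)$ is path connected and is within $\ell+r$ of every point outside $G$. If $p\in\Theta(V^c)\setminus\Theta_0$, then $p_1>0$. Raise $p$ until it enters $\Theta_0$. Its distance to $G$ does not decrease. If initially $p_1\ge\ell$, neither does its distance to $F$. Otherwise $p_1<r$, which forces $p'\notin[-\lambda,2\lambda]^{n-1}$, and the distance to $F$ stays at least $\lambda$. This proves H2 and H3 for $V^c$. ∎

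### 4.2. One construction serves both regimes

Put $k=1$ if $\eta=1$, and $k=\lceil1/\varepsilon\rceil$ if $\eta=\varepsilon$. Taking $C_0\ge1\ge\varepsilon_0$, we have $k\asymp1/\eta$ and $N\ge(k/2)^{n-1}$.

Divide $[0,\lambda/k]\times[0,\lambda]^{n-1}$ into $k^{n-1}$ cubes, called *tiles*. Give each tile local coordinates $[0,L]^n$, for an integer $L$. One unit then has length $w=\lambda/(kL)$. Our gardens will be made of integer boxes in the tiles. For a constant $C_n$ depending only on $n$, they will satisfy:

- **G1.** $(kL)^{n-1}\le C_nN$.
- **G2.** The total surface area of the boxes, in local units, is at most $C_n(kL)^{n-1}$.

**Proposition 4.2.** *If $\lambda$, and then $c_0$ and $\varepsilon_0$, are chosen small enough, every such garden belongs to $\mathcal V_\varepsilon$.*

*Proof.* By G2, $\mathcal H(\partial V)\le(C_n+2n3^{n-1})\lambda^{n-1}$, which is at most $A$ for small $\lambda$. Choose $\varepsilon_0$ so that $\lambda\ge3r$. If $\eta=\varepsilon$, the height is $\lambda/k\le\varepsilon/2$. If $\eta=1$, G1 gives $w\ge\lambda(C_nc_0)^{-1/(n-1)}\varepsilon\ge3r$ for small $c_0$. Lemma 4.1 applies in both cases. ∎

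## 5. Complexity lower bounds

Each hard set consists of a fixed part and of *plants*. There are $K$ *plots*, disjoint from each other and from the fixed part. Each plot is either empty or contains one plant from a finite list. We choose the plants at random and bound the average error. By conditioning on the random choices of the algorithm, we may assume that it is deterministic.

### 5.1. A plot that receives few calls remains uncertain

**Lemma 5.1.** *Suppose that all plants have volume $v$, and that each point of a plot belongs to at most a fraction $\beta$ of its plants. Independently, leave each plot empty with probability $1/2$, and otherwise give it a uniform random plant. If $N\le K/(8\beta)$, every algorithm has*
$$\mathbb E\,\mu(V\triangle W)\gtrsim Kv,\qquad\mathbb E\,|\hat v-\mu(V)|\gtrsim\sqrt K\,v.$$

*Proof.* Call a plot *undecided* if it has received at most $1/(2\beta)$ calls, all answered $0$. At most $2\beta N\le K/4$ plots receive more calls than this. With probability at least $1/2$, at least $K/2$ plots are empty, and then at least $K/4$ are undecided.

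Condition on a sequence of answers that leaves at least $K/4$ plots undecided. Each answer constrains at most one plot, so the plots remain independent. In an undecided plot, at least half of the plants remain possible. Its probability of being occupied thus lies in $[1/3,1/2]$.

A point $x$ of an undecided plot has $\Pr(x\in V)\le1/2$, so $\Pr(x\in V\triangle W)\ge\Pr(x\in V)$. By integration, each such plot contributes at least $v/3$ to the expected error. This proves the first bound.

For the second, let $S$ be the number of occupied plots, let $S'$ be a conditionally independent copy, and put $Y=S-S'$. Then $Y$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. We have $\tau:=\mathbb EY^2\ge K/9$ and $\mathbb EY^4\le\tau+3\tau^2\le12\tau^2$. By Hölder's inequality, for every number $t$,
$$2\,\mathbb E|S-t|\ge\mathbb E|Y|\ge\frac{\tau^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{\tau/12}.$$
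Since $\mu(V)-vS$ is a constant, the second bound follows. ∎

### 5.2. From dimension three on, stems do not betray their fruit

Let $n\ge3$. Let $q\ge2$ be the least integer with $(kq^n)^{n-1}\ge48N$, and put $L=2q^n$. Since $N\ge(k/2)^{n-1}$, G1 holds and $(kq^n)^{n-1}\asymp N$.

Write the local coordinates as $(x_1,x_2,z)$ with $z\in\mathbb R^{n-2}$. The fixed part consists of the ground and, in every tile, the *trunks*
$$(0,2q^2a,2qb)+[0,L]\times[0,1]^{n-1},$$
for $a\in\{0,\dots,q^{n-2}-1\}$ and $b\in\{0,\dots,q^{n-1}-1\}^{n-2}$. Each trunk carries $q$ plots, one for each $t\in\{0,\dots,q-1\}$:
$$(2q^{n-1}t+1,\,2q^2a,\,2qb)+[0,q^{n-1}]\times(1,q^2+2]\times[0,q]^{n-2}.$$
The closures of the plots are pairwise disjoint, also across tiles. Each touches the fixed part only along its own trunk. Their number is $K=k^{n-1}q^{(n-1)^2}$.

A plant is indexed by integers $0\le u<q^{n-1}$ and $0\le y<q$. Up to the translation defining its plot, it is the union of a *stem* and a *fruit*:
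$$[u,u+1]\times(1,q^2+2]\times[0,1]^{n-2}\qquad\text{and}\qquad\big(q\lfloor u/q\rfloor,\,2+qy,\,0\big)+[0,q]^n.$$
The stem passes through the fruit, and all plants have the same volume, at least $q^n$ units. Adding the trunks, then the closed stems, then the fruits, produces a garden.

Per plot, the trunks have area $O(q^{n-1})$, the fruit has area $O(q^{n-1})$, and the stem has area $O(q^2)$. Because $n\ge3$, the total is $O(Kq^{n-1})=O((kL)^{n-1})$, with constants depending only on $n$. This is G2.

A point belongs to at most two of the $q^{n-1}$ equally likely stems, and to at most four of the $q^{n-1}$ equally likely fruits. Thus a stem is as hard to find as a fruit, and we can take $\beta=6q^{1-n}$. Then $K/(8\beta)=(kq^n)^{n-1}/48\ge N$, so Lemma 5.1 applies.

The true side of a fruit is
$$h=qw\asymp\frac1{kq^{n-1}}\asymp(\eta/N)^{1/n}.$$
We have $K\asymp h^{1-n}$ and $v\ge h^n$. Hence $e_{\rm set}\gtrsim h$ and $e_{\rm vol}\gtrsim h^{(n+1)/2}$. This proves the first item of Theorem 2.1.

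### 5.3. In the plane, every scale must be searched

Let $n=2$. The fixed part is now the ground alone.

**The volume.** Take $q=\lceil16N/k\rceil$ and $L=q+2$. Each tile has one plot, whose plants are the bars $(0,L]\times[u,u+1]$ for $u=1,\dots,q$. Conditions G1 and G2 hold. Lemma 5.1 applies with $K=k$, $\beta=2/q$ and $v=Lw^2\asymp1/(kN)$. It gives $e_{\rm vol}\gtrsim\sqrt\eta/N$.

**The set.** Let $J\ge1$ be the least integer with $kJ2^J\ge32N$. Put $b=J+2$, $L=b2^J$ and $K=k2^J$. Then G1 holds, and
$$N\le KJ/32,\qquad K\asymp N/J,\qquad J\gtrsim\log(2+\eta N).\tag{5.1}$$
Each tile has $2^J$ plots, the translates of $(0,L]\times[1,J+1]$ by multiples of $(0,b)$. For $j,u\in\{1,\dots,J\}$, the plant $(j,u)$ is the union of a stem and a fruit:
$$(0,b2^{j-1}]\times[u,u+1]\qquad\text{and}\qquad[b2^{j-1},b2^j]\times[1,J+1].$$
Denote this fruit, in plot $i$, by $H_{ij}$. Its true area is $a_j=bJ2^{j-1}w^2$. The sets $H_{ij}$ have disjoint interiors.

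For a configuration $\omega$ of plants, let $V_\omega$ be the garden, and let $\Lambda(\omega)$ be the sum of $2^j$ over its plants. The boxes have total perimeter at most $3b\Lambda(\omega)$. So G2 holds whenever $\Lambda(\omega)\le2K$.

Independently in each plot, choose each plant $(j,u)$ with probability $\theta_j=2^{-j}/(2J^2)$, and leave the plot empty with the remaining probability. Then $\mathbb E\Lambda=K/2$, so $\Pr(\Lambda\le K)\ge1/2$. Let $W_\omega$ be the output on $V_\omega$, and put
$$D=\sum_{\Lambda(\omega)\le2K}\Pr(\omega)\,\mu(V_\omega\triangle W_\omega).$$
A lower bound on $D$ for all deterministic algorithms is a lower bound on $e_{\rm set}$.

Fix $\omega$ with $\Lambda(\omega)\le K$. At most $K/2$ plots are occupied. By (5.1), at most $K/4$ plots receive more than $J/8$ calls. So at least $K/4$ plots are empty and receive at most $J/8$ calls.

A call lies in at most two fruits and at most two of the strips $\mathbb R\times[u,u+1]$. In each of these plots, at least $(3J/4)^2\ge J^2/2$ plants therefore contain no call. Add such a plant $(j,u)$ in such a plot $i$, obtaining $\omega'$. Then $\Lambda(\omega')\le2K$ and $W_{\omega'}=W_\omega$, so
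$$a_j=\mu(H_{ij}\cap W_\omega)+\mu(H_{ij}\setminus W_{\omega'}).\tag{5.2}$$

Multiply (5.2) by $\Pr(\omega)\theta_j$, and sum over all these quadruples $(\omega,i,j,u)$.

- Since $\theta_ja_j=bw^2/(4J)$, the left side sums to at least $\frac12\cdot\frac K4\cdot\frac{J^2}2\cdot\frac{bw^2}{4J}=KbJw^2/64$.
- The first terms on the right sum to at most $D$. Indeed $J\theta_j\le1$, and for fixed $\omega$ the fruits involved lie outside $V_\omega$.
- The second terms sum to at most $D$. Indeed $\Pr(\omega)\theta_j\le\Pr(\omega')$, the pair $(\omega',i)$ determines the quadruple, and $H_{ij}\subseteq V_{\omega'}$.

As $w=\lambda/(Kb)$ and $b\le3J$, we obtain
$$D\ge\frac{\lambda^2}{384K}\gtrsim\frac{\log(2+\eta N)}N.$$
This completes the proof of Theorem 2.1. ∎

### 5.4. Discussion

The theorem shows how far the bounds of [14] can be improved on $\mathcal V_\varepsilon$.

- **The set.** An error of order $\varepsilon$ costs $\asymp\varepsilon^{1-n}$ calls, so only the logarithm can be saved. For $n\ge3$, even an error $o(\varepsilon^{1-1/n})$ requires $\gtrsim\varepsilon^{1-n}$ calls.
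- **The volume.** With $C_0\varepsilon^{1-n}$ calls, the guarantee $O(\varepsilon)$ improves to order $\varepsilon^{(n+1)/2}$ in expectation, and no further. For $n\ge3$, an expected error of order $\varepsilon$ costs only $\asymp\varepsilon^{-2n/(n+1)}$ calls.

The algorithm of [14] labels its zones with random points, although its analysis does not use their randomness. Below the threshold, in the plane, randomness is essential.

**Proposition 5.2.** *If $n=2$, $\varepsilon\le\varepsilon_0$ and $1\le N\le c_0/\varepsilon$, every deterministic algorithm has worst-case error $\gtrsim N^{-1/2}$ on $\mathcal V_\varepsilon$, both for the set and for its volume.*

*Proof.* Take one tile, with $q=\lceil\sqrt{8N}\rceil$ and $L=q^2$, and run the algorithm on $G$. One of the $q$ vertical columns of width $q$ receives at most $2N/q\le q/4$ calls. These calls touch at most half of its $q$ vertical unit strips, and at most half of its $q$ squares of side $q$.

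Add one untouched strip, and then all untouched squares that do not meet the ground, merging consecutive squares into one box. This garden satisfies G1 and G2 and gives the same answers as $G$. It exceeds $G$ by an area of at least $(q/2-1)q^2w^2\gtrsim N^{-1/2}$. ∎

## 6. Conclusion and perspectives

In dimension three and above, the hypotheses of [14] and an area bound give no worst-case advantage in order over a jittered grid until the budget is comparable to the cost of following the whole boundary. At that point the optimal error drops by a power of $\varepsilon$. In the plane, a tentacle consumes boundary in proportion to its length, and a randomized quadtree gains one dimension at every budget, up to a necessary logarithm.

Three questions remain open:

- whether the drop takes place in a window of relative width $o(1)$;
- how the constants depend on $n$ and $A$;
- what the optimal errors are under intermediate hypotheses, where the thickness of a tentacle is bounded below in terms of its length.
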